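# THE SAMPLE SIZE FOR EXACT SOLUTION OF PERTURBED INTEGER PROGRAMS WITH PROBABILISTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luedtke and Ahmed showed that sample approximation eventually solves a bounded integer program with a probabilistic constraint exactly, provided that the risk level is randomly perturbed. We ask how many samples this takes. If only the risk level is perturbed, every method needs exponentially many in the worst case. We then let the linear costs be random as well, with independent coefficients in $[-1,1]$ whose densities are at most $\phi$. Suppose that there are $n$ variables in $\{0,\dots,U\}$, that the risk level is uniform on $[\epsilon_0-\gamma,\epsilon_0+\gamma]$ with $2\gamma\le\epsilon_0\le1/2$, and that the problem is feasible at level $\epsilon_0-2\gamma$. We show that $O(\epsilon_0n^4U^4\phi^2/(\gamma\delta)^2)$ samples yield the exact optimum of the perturbed problem with probability at least $1-\delta$, for arbitrary constraints and distributions. For $U\le n$, $2\le\phi\le2^{n/8}$, and $\delta<1/8$, we construct problems with a single random right-hand side on which every method needs this many samples, up to an absolute constant. In the same range of $U$ and $\phi$, the proofs show that the largest expected number of Pareto optimal solutions of a bicriteria integer program with such costs is $\Theta(n^2U^2\phi)$.

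**Key words.** probabilistic constraints, sample approximation, integer programming, smoothed analysis, isolation lemma, minimax lower bounds

**AMS subject classifications.** 90C15, 90C10, 90C29

## 1. Introduction

A bounded integer program with a probabilistic (or chance) constraint has the form

$$(\mathrm P_\epsilon)\qquad z^*_\epsilon=\min\big\{f(x)+cx:\ x\in X,\ \Pr\{G(x,\xi)\le\mathbf 0\}\ge1-\epsilon\big\}.$$

Here $X\subseteq\{0,\dots,U\}^n$, $\xi$ is a random vector, $G$ is a constraint mapping, and $\epsilon$ is the risk level. The objective consists of an arbitrary function $f$ and a linear term. The *sample approximation* $(\mathrm P^N_\epsilon)$ is the same problem with the probability computed from $N$ independent observations of $\xi$.

Luedtke and Ahmed [12, Corollary 6] proved that the two problems have the same optimal value with probability at least $1-(|X|+1)\exp\{-2N\kappa^2\}$. The number $\kappa$ is the distance from $\epsilon$ to the nearest risk of an optimal or an infeasible point. They observed that a small random perturbation of $\epsilon$ makes $\kappa$ positive. They also cautioned that the estimate is qualitative, since $\kappa$ may be tiny. Yet in their set covering experiments, a few thousand samples closed the gap between the best solution and the statistical lower bound.

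We determine how far this result can be made quantitative. Perturbing $\epsilon$ alone is not enough, because the worst-case sample size is then proportional to $|X|^2$. The situation changes if the costs also contain some randomness, as in smoothed analysis [16]. Let $f=0$, let the $c_i\in[-1,1]$ be independent with densities at most $\phi$, and let $\epsilon$ be uniform on $[\epsilon_0-\gamma,\epsilon_0+\gamma]$. Under Assumption 1 below, the sample size for exact optimality with probability $1-\delta$ is

$$N=\Theta\left(\frac{\epsilon_0\,n^4U^4\phi^2}{\gamma^2\delta^2}\right).\tag{1}$$

The upper bound holds for all $n$, $U$, and $\phi$, and it is achieved by the unmodified sample approximation. The lower bound holds for every method, when $U\le n$, $2\le\phi\le2^{n/8}$, and $\delta<1/8$.

Later work on sampling for probabilistic constraints, such as [5, 7], bounds the risk of the sampled solution or compares its cost with the optimum at another risk level. For expected value objectives, exact optimality is studied in [10, 15], with rates that depend on the instance, and sample sizes for integer variables are studied in [6]. We know of no earlier sample size estimate for the exact solution of $(\mathrm P_\epsilon)$ that is uniform over $G$ and the distribution of $\xi$.

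The closest techniques come from the isolation lemma [13, 11] and from the smoothed analysis of integer programs [3, 14]. From these we take the device of fixing all cost coefficients but one. Extending work of Beier and Vöcking [2], Beier, Röglin, Rösner, and Vöcking [1] bounded the expected number of Pareto optimal solutions, for a random linear cost and an arbitrary second criterion, by $O(n^2U^2\phi\log(U+1))$. The lower bounds that we know of are $\Omega(n^2U^2)$ for uniform costs [1] and $\Omega(n^2\phi)$ for binary variables [4].

These results do not give either half of (1). Combining the Pareto bound with a uniform estimate of the sampling error over $X$ gives a sample size that is too large by a factor of about $n\log^3(U+1)$. In the other direction, a large efficient frontier need not be hard to learn, since its points may occupy a few narrow clusters of risk values.

This paper contributes the following:

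1. An isolation inequality for the *logarithm* of the number of competing solutions, which telescopes along the efficient frontier.
2. The upper bound in (1), with extensions to nonlinear objectives and to the integer part of mixed-integer solutions.
3. A construction in which $\Omega(n^2U^2\phi)$ risk values, fixed in advance, all appear on the efficient frontier with probability at least $1/2$. This gives the lower bound in (1) in the stated range.
4. The removal of the logarithm from the bound of [1], with a matching lower bound in the same range.

Section 2 proves the upper and lower bounds on the sample size. Section 3 treats the efficient frontier, and section 4 notes what remains open.

## 2. Analysis of exact optimality

Let $U$ be a positive integer and $B=\{0,\dots,U\}^n$. The *risk* of $x\in X$ is $v(x)=\Pr\{G(x,\xi)\not\le\mathbf 0\}$, and $\hat v(x)$ is the fraction of the $N$ observations for which the constraint is violated. The true and sampled feasible regions at level $a$ are

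$$X_a=\{x\in X:v(x)\le a\},\qquad X^N_a=\{x\in X:\hat v(x)\le a\}.$$

The set $X$, the functions $f$ and $G$, and the distribution of $\xi$ are fixed first. Then $c$, $\epsilon$, and the sample are drawn independently, and probabilities refer to all three. The problems $(\mathrm P_\epsilon)$ and $(\mathrm P^N_\epsilon)$ use the same $c$ and $\epsilon$. All events considered are assumed measurable, and $\log$ denotes the natural logarithm.

*Assumption* 1. The level $\epsilon$ is uniform on $[\epsilon_0-\gamma,\epsilon_0+\gamma]$, where $0<2\gamma\le\epsilon_0\le1/2$, and $X_{\epsilon_0-2\gamma}\ne\emptyset$.

*Assumption* 2. The coefficients $c_1,\dots,c_n$ are independent, take values in $[-1,1]$, and have densities bounded by $\phi$.

Assumption 2 forces $\phi\ge1/2$. Our estimates are stated in terms of

$$\eta=\frac1\gamma\sqrt{\frac{\epsilon_0}{N}},$$

which compares the sampling error for a *single* solution with the size of the perturbation of $\epsilon$.

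### 2.1. Sufficient sample sizes

A solution can mislead the sample approximation only if it is cheap and its risk is close enough to $\epsilon$ to be misjudged. We first count such solutions.

#### 2.1.1. An isolation inequality

Call $F:B\to\mathbf R\cup\{+\infty\}$ *proper* if it is finite somewhere, and put $z(F)=\min_{x\in B}\{F(x)+cx\}$. For proper functions $F\ge F'$, let

$$Y(F,F')=\{x\in B:F'(x)+cx\le z(F)\}.$$

This set contains the minimizers of both $F(x)+cx$ and $F'(x)+cx$.

**LEMMA 1.** *Under Assumption 2, one can assign a deterministic real number $\Psi(F)$ to each proper $F$ so that, whenever $F\ge F'$,*

$$\mathbb E\log_2|Y(F,F')|\ \le\ \Psi(F)-\Psi(F')\ \le\ 2nU\phi\,\big(\mathbb E[z(F)-z(F')]+2U\big).$$

*Proof.* Let $z_i(F,t)$ be the value of $z(F)$ when $c_i$ is replaced by $t$, and define

$$H_i(F,k)=\max_{-1\le t\le1}\{z_i(F,t)-kt\}.$$

This is a bounded random variable that does not depend on $c_i$. It is convex in $k$ and nondecreasing in $F$. Set

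$$\Psi(F)=\phi\sum_{i=1}^n\sum_{k=0}^{U-1}\mathbb E\big[H_i(F,k)+H_i(F,k+1)\big].$$

Taking $t=c_i$ in the definition of $H_i$ gives

$$z(F)\le H_i(F,k)+c_ik\qquad\text{for all }k.\tag{2}$$

For every $x$ and $t$ we have $z_i(F',t)-x_it\le F'(x)+\sum_{l\ne i}c_lx_l$. Hence $H_i(F',x_i)+c_ix_i\le F'(x)+cx$. Writing $Y=Y(F,F')$, we obtain

$$H_i(F',k)+c_ik\le z(F)\tag{3}$$

whenever $k=x_i$ for some $x\in Y$. By convexity, (3) holds throughout the interval $I_i=[\min_{x\in Y}x_i,\max_{x\in Y}x_i]$.

Suppose that $k$ and $k+1$ both belong to $I_i$. Combine (3) at $k$ with (2) at $k+1$, and then (3) at $k+1$ with (2) at $k$. This gives

$$H_i(F',k)-H_i(F,k+1)\ \le\ c_i\ \le\ H_i(F,k)-H_i(F',k+1).$$

The two endpoints are independent of $c_i$, so

$$\Pr\{k,k+1\in I_i\}\le\phi\,\mathbb E\big[H_i(F,k)-H_i(F',k)+H_i(F,k+1)-H_i(F',k+1)\big].$$

Let $D_i$ be the length of $I_i$. Summing over $i$ and $k$ yields $\mathbb E\sum_iD_i\le\Psi(F)-\Psi(F')$. Since $|Y|\le\prod_i(1+D_i)\le2^{\sum_iD_i}$, the first inequality follows.

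Both $z_i(F,\cdot)$ and $z_i(F',\cdot)$ are piecewise linear with slopes in $[0,U]$, so their difference is $U$-Lipschitz. Therefore

$$H_i(F,k)-H_i(F',k)\le\max_{-1\le t\le1}\{z_i(F,t)-z_i(F',t)\}\le z(F)-z(F')+2U,$$

which gives the second inequality. ∎

For $F=F'+t$ the first inequality reads $\mathbb E\log_2|Y|\le2nU\phi t$. This implies the usual isolation estimate for the gap between the two best solutions. The additional feature that we need is that $\Psi(F)-\Psi(F')$ telescopes along any decreasing family of functions.

#### 2.1.2. Integer variables

Define

$$\Delta=\mathbb E\big[z^*_{\epsilon_0-2\gamma}-z^*_{\epsilon_0+2\gamma}\big],$$

the expected saving from relaxing the risk level across a neighborhood of $\epsilon_0$.

**THEOREM 2.** *Under Assumptions 1 and 2, the problems $(\mathrm P_\epsilon)$ and $(\mathrm P^N_\epsilon)$ have the same unique optimal solution with probability at least*

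$$1-22\,nU\phi\,(\Delta+2U)\,\eta.$$

*Proof.* Put $K=2nU\phi(\Delta+2U)$ and $s=\sqrt{\epsilon_0/N}$. We must bound the failure probability by $11Ks/\gamma$. Since $K\ge2nU$, we may assume that $2s\le\gamma$.

Let $F_a$ equal $f$ on $X_a$ and $+\infty$ elsewhere in $B$. Define $\hat F$ in the same way from $X^N_\epsilon$. Call $x\in B$ *$h$-accurate* if

$$F_{\epsilon+h}(x)\le\hat F(x)\le F_{\epsilon-h}(x).$$

A point can fail to be $h$-accurate only if $v(x)>\epsilon+h$ and $\hat v(x)\le\epsilon$, or if $v(x)\le\epsilon-h$ and $\hat v(x)>\epsilon$. For given $x$ and $\epsilon$, at most one of these is possible. Its probability is largest when $v(x)$ is moved to $\epsilon+h$ or $\epsilon-h$, respectively.

The relative entropy between Bernoulli distributions with means $a$ and $b$ is at least $(a-b)^2/(2\max\{a,b\})$. Also $\epsilon+h\le2\epsilon_0$ when $h\le\gamma$. The Chernoff–Hoeffding bound [9] therefore gives

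$$\Pr\{x\text{ is not }h\text{-accurate}\mid c,\epsilon\}\le\exp\{-h^2/(4s^2)\},\qquad2s\le h\le\gamma.\tag{4}$$

The rest of the proof uses no other information about the sample.

Let $h_j=2^{j+1}s$, and let $J\ge0$ be the largest index with $h_J\le\gamma$. Define

$$Y_j=Y(F_{\epsilon-h_j},F_{\epsilon+h_j})\quad(0\le j\le J),\qquad Y_{J+1}=B.$$

These sets increase with $j$ and depend only on $c$ and $\epsilon$. The set $Y_0$ contains every optimal solution of $(\mathrm P_\epsilon)$.

By Lemma 1, $\psi(a)=\Psi(F_a)$ is nonincreasing on $[\epsilon_0-2\gamma,\epsilon_0+2\gamma]$ and decreases by at most $K$ there. For $h\le\gamma$,

$$\int_{\epsilon_0-\gamma}^{\epsilon_0+\gamma}[\psi(a-h)-\psi(a+h)]\,da=\int_{-h}^{h}[\psi(\epsilon_0-\gamma+t)-\psi(\epsilon_0+\gamma+t)]\,dt\le2hK.$$

Applying Lemma 1 for each value of $\epsilon$, we conclude that

$$\mathbb E\log_2|Y_j|\le Kh_j/\gamma\tag{5}$$

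for $j\le J$. Inequality (5) also holds for $j=J+1$, since $\log_2|B|\le nU\le K$ and $h_{J+1}>\gamma$.

For $0\le j\le J$, let $A_j$ be the event that $|Y_{j+1}|\ge2$ and some point of $Y_{j+1}$ is not $h_j$-accurate. We claim that the conclusion of the theorem holds if $|Y_0|=1$ and no $A_j$ occurs.

Let $j_0\le J$ be the largest index with $|Y_{j_0}|=1$, and let $\hat x$ be any minimizer of $\hat F(x)+cx$ over $B=Y_{J+1}$. Suppose that $\hat x\in Y_{j+1}$, where $j_0\le j\le J$. A minimizer $x'$ of $F_{\epsilon-h_j}(x)+cx$ lies in $Y_j\subseteq Y_{j+1}$. Thus $\hat x$ and $x'$ are both $h_j$-accurate, and

$$F_{\epsilon+h_j}(\hat x)+c\hat x\le\hat F(\hat x)+c\hat x\le\hat F(x')+cx'\le z(F_{\epsilon-h_j})<\infty.$$

Hence the sample problem is feasible and $\hat x\in Y_j$. By downward induction, $\hat x\in Y_{j_0}=Y_0$, which proves the claim.

It remains to estimate the exceptional events. By (5), $\Pr\{|Y_0|\ge2\}\le2Ks/\gamma$. For $q\ge2$ and $a>0$ we have

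$$\min\{1,qe^{-a}\}\le\frac{\log(1+q)}a\le\frac{(\log3)\log_2q}{a}.$$

The first inequality holds because the middle expression is concave and increasing in $q$, vanishes at zero, and exceeds one at $q=e^a$. The second holds because $\log(1+q)/\log q$ is decreasing. A union bound conditional on $c$ and $\epsilon$, together with (4) and (5), now gives

$$\Pr\{A_j\}\le(\log3)\,4^{-j}\,\mathbb E\log_2|Y_{j+1}|\le4(\log3)\,2^{-j}Ks/\gamma.$$

The total failure probability is at most $(2+8\log3)Ks/\gamma<11Ks/\gamma$. ∎

When $f=0$ we have $\Delta\le nU$. Exact optimality then holds with probability at least $1-\delta$ as soon as

$$N\ge\epsilon_0\left(\frac{22\,n(n+2)U^2\phi}{\gamma\delta}\right)^2.\tag{6}$$

The randomness may also be introduced deliberately. If an arbitrary objective is tilted by independent coefficients uniform on $[-\sigma,\sigma]$, then dividing it by $\sigma$ gives the failure bound $11nU(\Delta/\sigma+2U)\eta$.

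Theorem 2 does not follow from a count of the points on the efficient frontier. To see why, let $X=\{0,1\}^n$ and give the most expensive point risk zero. Give all other points risk $\epsilon_0$, with independent violation events. The frontier has only two points. For large $N$, however, the smallest sampled risk of the other points falls below $\epsilon_0$ by an amount of order $\sqrt{n\epsilon_0/N}$, so the failure probability has order $\sqrt n\,\eta$. Inequality (5) limits how often such ties can occur along the frontier.

#### 2.1.3. Continuous variables

Now let $X\subseteq B\times\mathbf R^d$, with objective $f(x,y)+cx$ and constraint mapping $G(x,y,\xi)$. The definitions of $X_a$ and $\Delta$ carry over. The continuous part of the solution generally cannot be recovered exactly, but the integer part can.

**COROLLARY 3.** *Suppose that Assumptions 1 and 2 hold and that $f$ is bounded below. Suppose also that, for each $x$, the sets $\{\xi:G(x,y,\xi)\le\mathbf 0\}$ with $(x,y)\in X$ form a class of VC dimension at most $\nu$, where $\nu\ge1$. Then all optimal solutions of $(\mathrm P_\epsilon)$ and $(\mathrm P^N_\epsilon)$ have the same integer part with probability at least*

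$$1-22\,C_0\,nU\phi\,(\Delta+2U)\,\frac1\gamma\sqrt{\frac\nu N},$$

*where $C_0$ is an absolute constant.*

*Proof.* Put $F_a(x)=\inf\{f(x,y):(x,y)\in X_a\}$, and define $\hat F$ likewise. Then $x$ is $h$-accurate whenever $E_x=\sup_y|\hat v(x,y)-v(x,y)|$ is at most $h$.

There is an absolute $C_0\ge1$ such that $\mathbb EE_x\le s:=C_0\sqrt{\nu/N}$ [17, Theorem 8.3.23]. The bounded differences inequality gives $\Pr\{E_x>s+t\}\le e^{-2Nt^2}$. For $h\ge2s$ it follows that $\Pr\{E_x>h\}\le e^{-Nh^2/2}\le e^{-h^2/(4s^2)}$. This is (4), and the remainder of the proof of Theorem 2 applies with the new $s$. ∎

For example, suppose that $G(x,y,\xi)=\xi-g(x,y)$ has $m$ rows. The sets in question are then orthants of $\mathbf R^m$, and one may take $\nu=m$ however large $d$ is.

### 2.2. Necessary sample sizes

We return to $X\subseteq B$ and take $f=0$. A *method* is any rule, possibly randomized, that receives $X$, $G$, $c$, $\epsilon$, and the sample, and reports a number. It *fails* if that number is not $z^*_\epsilon$. An optimal solution determines the optimal value, so lower bounds for methods also apply to finding an optimal solution.

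#### 2.2.1. A single random right-hand side

Call nonempty sets $W_0,\dots,W_T\subseteq B$, with $T\ge1$, a *ladder for $c$* if

$$\min_{x\in W_0}cx<\min_{x\in W_1}cx<\dots<\min_{x\in W_T}cx.$$

The sets may overlap. Given such sets, we consider the problem with

$$X=\bigcup_tW_t,\qquad g(x)=\max\{t:x\in W_t\},\qquad G(x,\xi)=\xi-g(x).\tag{7}$$

The next lemma is an application of Le Cam's two-point method.

**LEMMA 4.** *Suppose that the deterministic sets $W_0,\dots,W_T$ form a ladder for $c$ with probability at least $\beta$. Let $\epsilon$ be distributed as in Assumption 1. For every $N$ there are two distributions of the scalar $\xi$, under both of which (7) has a point of risk zero, such that every method fails under one of them with probability at least*

$$\frac\beta4\min\Big\{1,\frac{T\eta}6\Big\}.$$

*Proof.* Let $\omega=2\gamma/T$ and $h=\min\{\omega,\gamma\eta/3\}$. The distribution $Q_0$ puts mass $\epsilon_0-\gamma$ at $T$, mass $\omega$ at each of $1,\dots,T-1$, and the remaining mass at $0$. The distribution $Q_1$ is obtained by moving mass $h$ from $0$ to $T$.

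Points with $g(x)=T$ have risk zero. A point with $g(x)=t<T$ has risk

$$v_t=\epsilon_0-\gamma+(T-1-t)\omega$$

under $Q_0$, and risk $v_t+h$ under $Q_1$.

If $\epsilon\in[v_t,v_t+h)$, the feasible region is $\{g\ge t\}$ under $Q_0$ and $\{g\ge t+1\}$ under $Q_1$. When the sets form a ladder, the two optimal values are the minima over $W_t$ and $W_{t+1}$, which differ. The $T$ intervals $[v_t,v_t+h)$ are disjoint and lie in the range of $\epsilon$. Hence the two optimal values differ with probability at least $\beta h/\omega=\beta\min\{1,T\eta/6\}$.

The masses of $Q_0$ at $0$ and at $T$ are both at least $\epsilon_0/2$. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(Q_1^N\,\|\,Q_0^N)\le4Nh^2/\epsilon_0\le4/9.$$

By Pinsker's inequality, the two distributions of the sample are within $1/2$ in total variation. So for each $(c,\epsilon)$ at which the optimal values differ, the two conditional failure probabilities of any method sum to at least $1/2$. Averaging over $(c,\epsilon)$ and over the two distributions proves the lemma. ∎

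This already settles the case in which only the risk level is perturbed.

**THEOREM 5.** *Let the objective be deterministic and let Assumption 1 hold. Then $\Pr\{X^N_\epsilon\ne X_\epsilon\}\le|X|\eta$. Conversely, there is a problem with $X=B$, a linear objective, and one linear row with random right-hand side on which every method fails, for some distribution satisfying Assumption 1, with probability at least $\frac14\min\{1,(|X|-1)\eta/6\}$.*

*Proof.* A point $x$ belongs to exactly one of $X_\epsilon$ and $X^N_\epsilon$ only if $\epsilon$ lies between $v(x)$ and $\hat v(x)$. If $v(x)\le\epsilon_0+\gamma$, this has probability at most

$$\frac{\mathbb E|\hat v(x)-v(x)|}{2\gamma}\le\frac{\sqrt{v(x)/N}}{2\gamma}\le\eta.$$

Raising $v(x)$ beyond $\epsilon_0+\gamma$ only makes misclassification less likely. Summing over $x$ gives the first claim.

For the second, let $g(x)=\sum_i(U+1)^{i-1}x_i$ and $cx=g(x)/(U+1)^n$. Apply Lemma 4 with $\beta=1$ to the singletons $W_t=\{x\in B:g(x)=t\}$. ∎

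For $\delta<1/4$, the worst-case sample size with fixed costs thus has order $\epsilon_0(U+1)^{2n}/(\gamma\delta)^2$.

Random costs alone do not suffice either. Fix $\epsilon\in(0,1)$ and minimize a positive multiple of $x\in\{0,1\}$ subject to $\Pr\{x\ge\xi\}\ge1-\epsilon$. Bernoulli distributions with means $\epsilon$ and $\epsilon+h$ give different optima, and no fixed sample size distinguishes them as $h\downarrow0$.

#### 2.2.2. Ladders for random costs

To match Theorem 2 we need a ladder with about $n^2U^2\phi$ steps. Costs range over an interval of length at most $nU$, so a typical step must have size $O(1/(nU\phi))$. This is smaller than the noise in a single coefficient by a factor of $nU$.

We use costs

$$c_i=(a_i+\theta_i)/\phi,\qquad0\le a_i\le\phi/2,\tag{8}$$

where the $a_i$ are deterministic and the $\theta_i$ are independent and uniform on $[0,1]$. For $\phi\ge2$ these satisfy Assumption 2.

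For a finite nonempty set $Z$ of nonnegative integer vectors, let $\ell(Z)=\min_{x\in Z}\phi\,cx$. This quantity is additive under Minkowski sums. A *switch* is a pair $(Z^0,Z^1)$ of such sets, and its *price* is $\pi=\ell(Z^1)-\ell(Z^0)$. Adding switches componentwise adds their prices.

The switches will serve as the digits of a binary counter. Repeated doubling of a frontier also underlies the examples in [4]. Here we need deterministic numbers $0\le S_0\le S_1\le\cdots$ such that, with constant probability, all of the prices satisfy

$$S_j<\pi_j\le S_{j+1}-S_j.\tag{9}$$

These inequalities imply $\sum_{l<j}\pi_l\le S_j<\pi_j$. The lowest digits are the hardest to build. We obtain them from near coincidences between different cost coefficients.

**LEMMA 6.** *Let $\Lambda=2\cdot10^{10}$, and let $p$ and $J$ be positive integers with $2^J\le\min\{U/7,p/\Lambda\}$. On $p$ variables with $a_i=0$, there are switches $(Z_j^0,Z_j^1)$ for $0\le j<J$ and numbers $0\le S_0\le\dots\le S_J\le10\Lambda/p$ with the following properties.*

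(i) *Every sum $\sum_{j<J}Z_j^{t_j}$ with $t_j\in\{0,1\}$ is contained in $\{0,\dots,U\}^p$.*

(ii) *With probability at least $3/4$, (9) holds for all $j<J$.*

*Proof.* We first describe a switch that we call a *$(k,q)$-block*, where $k\ge2$ and $q\ge1$. Take a graph consisting of $q$ disjoint cliques, each on $k$ of the variables. For each edge $\{i,i'\}$ choose one of the vectors

$$2\mathbf e_i,\qquad2\mathbf e_{i'},\qquad\mathbf e_i+\mathbf e_{i'},$$

where $\mathbf e_i$ is the $i$th unit vector, and add up the choices. Let $Z^0$ consist of the sums in which no edge makes the third choice. Let $Z^1$ consist of those in which exactly one edge does. All coordinates of these sums are at most $2(k-1)$.

The third choice costs $|\theta_i-\theta_{i'}|$ more than the cheaper of the other two. So the price of the block is the minimum of $|\theta_i-\theta_{i'}|$ over the edges.

The probability that $k$ uniform points in $[0,1]$ are pairwise more than $t$ apart is $(1-(k-1)t)_+^k$, as one sees by subtracting $(l-1)t$ from the $l$th smallest. Hence the price exceeds $t$ with probability $(1-(k-1)t)_+^{qk}$. Its mean $\mu$ satisfies

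$$\frac1{qk^2}\le\mu=\frac1{(k-1)(qk+1)}\le\frac2{qk^2},\tag{10}$$

and its variance is $\mu^2qk/(qk+2)\le\mu^2$.

Now put $u=2^J$ and

$$S_0=\frac\Lambda{pu},\qquad\tau_j=2^{11j/12}S_0,\qquad S_{j+1}=2S_j+\tau_j.$$

Since $\sum_{j\ge0}2^{-j/12}<18$, we have $S_j\le10\cdot2^jS_0$. In particular, $S_J\le10\Lambda/p$.

Fix $j<J$ and choose

$$\bar\mu=10^{-4}\,2^{3j/4}S_0,\qquad k=\lceil u2^{-j/2}\rceil,\qquad q=\lceil2/(\bar\mu k^2)\rceil.$$

Then $2\le k\le2u2^{-j/2}$, and (10) gives $\mu\le\bar\mu\le\tau_j/3$. Also $k^2\bar\mu\le4\cdot10^{-4}u\Lambda/p\le2$, so $qk^2\le2/\bar\mu+k^2\le4/\bar\mu$.

Let switch $j$ be the sum of $r=\lceil(S_j+\tau_j/3)/\mu\rceil$ such blocks on disjoint sets of variables. Its mean price satisfies

$$S_j+\tau_j/3\le r\mu\le S_j+2\tau_j/3\le11\cdot2^jS_0.$$

The blocks fit into the $p$ available variables, because (10) gives

$$rqk\le r\mu\,\frac{(qk^2)^2}{k}\le\frac{176\cdot2^jS_0}{\bar\mu^2\,u2^{-j/2}}=\frac{176\cdot10^8}{S_0u}\le p.$$

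The prices of these $r$ blocks are independent. By Chebyshev's inequality, (9) fails for this $j$ with probability at most

$$\frac{9r\mu^2}{\tau_j^2}\le\frac{99\cdot2^jS_0\,\bar\mu}{\tau_j^2}=0.0099\cdot2^{-j/12}.$$

These probabilities sum to less than $1/4$, which proves (ii). The union bound needs no independence between different switches, so all of them can use the same $p$ variables. Every coordinate of a sum in (i) is then at most $\sum_j2u2^{-j/2}\le7u\le U$. ∎

For the higher digits it suffices to take the cheapest of several interchangeable items.

**LEMMA 7.** *There is an absolute constant $C_1$ with the following property. If $U\le n$ and $2\le\phi\le2^{n/8}$, then there are costs of the form (8) and deterministic sets $W_0,\dots,W_T\subseteq B$, with $T\ge n^2U^2\phi/C_1$, that form a ladder with probability at least $1/2$. When $U=1$, they can be chosen so that $X=\{0,1\}^n$ and $g$ is linear in (7).*

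*Proof.* If $n$ is bounded by an absolute constant, then so is $n^2U^2\phi$. In that case it suffices to take $a=0$ and $W_t=\{x\in B:\sum_ix_i=t\}$. We may therefore assume that $n$ is large. Put $p=\lfloor n/3\rfloor$.

If $\min\{U/7,p/\Lambda\}\ge2$, apply Lemma 6 on $p$ of the variables with the largest admissible $J$. Otherwise set $J=0$ and $S_0=0$. Since $U\le n\le4p$, in both cases

$$2^J\ge U/(8\Lambda),\qquad S_J\le10\Lambda/p.$$

Let $L=J+\lfloor\log_2(p\phi/(22\Lambda))\rfloor$, which is at least $J$ for large $n$. For $j=J+l$ with $0\le l<L-J$, take $n_l=\lceil2^{-l/2}p/8\rceil$ new variables and give them $a_i=S_j$. Let $Z_j^0=\{0\}$, let $Z_j^1$ consist of the unit vectors of these variables, and set

$$S_{j+1}=2S_j+(l+2)/n_l.$$

The price $\pi_j$ is $S_j$ plus the minimum of $n_l$ uniform variables. Thus (9) fails with probability at most $e^{-(l+2)}$, and these probabilities sum to less than $1/4$. With probability at least $1/2$, therefore, (9) holds for all $j<L$ and all $\theta_i$ are positive. Call this event $\mathcal E$.

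Since $4\sum_{l\ge0}(l+2)2^{-l/2}<61$, the recursion gives

$$S_L\le2^{L-J}(S_J+61/p)\le2^{L-J}\,11\Lambda/p\le\phi/2,$$

so the restriction in (8) is respected. The number of new variables is

$$\sum_ln_l\le p/2+L-J\le p/2+\log_2p+n/8\le p$$

for large $n$. Hence at least $p$ variables remain. Give all of them $a_i=S_L$. For $0\le q\le pU$, let $R_q$ be the set of points of $B$ that are supported on these variables and have coordinate sum $q$. Removing one unit from a cheapest point of $R_{q+1}$ shows that $\ell(R_{q+1})>\ell(R_q)+S_L$ on $\mathcal E$.

For $t=q2^L+\sum_{j<L}t_j2^j$ with $t_j\in\{0,1\}$ and $0\le q\le pU$, define

$$W_t=R_q+\sum_{j<L}Z_j^{t_j}\subseteq B.$$

When $t$ increases by one, there are two possibilities. If digit $j$ is turned on and the lower digits are turned off, then $\ell(W_t)$ changes by $\pi_j-\sum_{l<j}\pi_l$. If $q$ increases and all digits are turned off, it changes by $\ell(R_{q+1})-\ell(R_q)-\sum_{l<L}\pi_l$. On $\mathcal E$ both quantities are positive, so the sets form a ladder. Its number of steps is

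$$T\ge pU2^L\ge pU\cdot\frac U{8\Lambda}\cdot\frac{p\phi}{44\Lambda},$$

which has the required order.

Finally, let $U=1$, so that $J=0$. Give weight $w_i=2^j$ to the variables of switch $j$ and weight $2^L$ to the remaining variables. Use instead the sets $W_t=\{x\in\{0,1\}^n:wx=t\}$ for $0\le t\le\sum_iw_i$, which are at least as numerous as before.

Given $x\ne0$, remove a selected item of smallest weight $2^j$, and insert the cheapest item of each weight $2^l$ with $l<j$. This lowers $wx$ by exactly one, and on $\mathcal E$ it strictly lowers the cost. Hence every $W_t$ is nonempty, the sets form a ladder on $\mathcal E$, and $g(x)=wx$. ∎

#### 2.2.3. The matching bound

**THEOREM 8.** *Let $U\le n$, $2\le\phi\le2^{n/8}$, and $0<2\gamma\le\epsilon_0\le1/2$. There is a problem with $f=0$, a single random right-hand side, and costs satisfying Assumption 2 with the following property. For every $N$ and every method, there is a distribution of $\xi$ satisfying Assumption 1 under which the method fails with probability at least*

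$$\frac18\min\left\{1,\frac{n^2U^2\phi\,\eta}{6C_1}\right\}.$$

*For $U=1$ the problem can be taken to be the knapsack problem*

$$\min\big\{cx:\ x\in\{0,1\}^n,\ \Pr\{wx\ge\xi\}\ge1-\epsilon\big\}.$$

*Proof.* Apply Lemma 4 with $\beta=1/2$ to the sets of Lemma 7. ∎

In this range, a method whose failure probability is always at most $\delta<1/8$ must use

$$N\ge\epsilon_0\left(\frac{n^2U^2\phi}{48\,C_1\gamma\delta}\right)^2.$$

Together with (6), this proves (1). In particular, the factor $\delta^{-2}$ cannot be replaced by $\log(1/\delta)$, even though convergence is exponential for almost every fixed $\epsilon$.

## 3. The size of the efficient frontier

Let $v:X\to\mathbf R$ now be an arbitrary second criterion. A point $x\in X$ is *Pareto optimal* if no $x'\in X$ satisfies $v(x')\le v(x)$ and $cx'\le cx$ with at least one inequality strict.

**COROLLARY 9.** *Under Assumption 2, for every $X\subseteq B$ and every $v$, the expected number of Pareto optimal points is at most $1+2n(n+2)U^2\phi$. If $U\le n$ and $2\le\phi\le2^{n/8}$, there are $X$, $v$, and costs satisfying Assumption 2 for which the number of Pareto optimal points exceeds $n^2U^2\phi/C_1$ with probability at least $1/2$.*

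*Proof.* Let $b_1<\dots<b_r$ be the values of $v$. Let $F_k$ be zero on $\{x\in X:v(x)\le b_k\}$ and $+\infty$ elsewhere. Almost surely all points have different costs, and then the Pareto optimal points are exactly the minimizers of the functions $F_k(x)+cx$.

If the minimizer changes between $k-1$ and $k$, then $|Y(F_{k-1},F_k)|\ge2$. By Lemma 1, the expected number of changes is at most

$$\sum_{k=2}^r\big(\Psi(F_{k-1})-\Psi(F_k)\big)=\Psi(F_1)-\Psi(F_r)\le2nU\phi(nU+2U).$$

For the lower bound, take the sets of Lemma 7, define $X$ and $g$ by (7), and put $v=-g$. When the sets form a ladder, the minimum costs over the $T+1$ sets $\{g\ge t\}$ are all different. ∎

## 4. Concluding remarks

The exact optimality result of Luedtke and Ahmed admits a polynomial sample size when both the risk level and the linear costs are perturbed, and neither perturbation suffices alone. For $U\le n$, $2\le\phi\le2^{n/8}$, and $\delta<1/8$, their sample approximation has the best possible worst-case sample size up to an absolute constant. For binary variables, the worst case is already attained by a knapsack problem with one random demand.

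Exactness here refers to the perturbed problem, and we have counted samples rather than computation. The constants in the lower bound have not been optimized and are far from practical. We have not determined the correct order when $U$ is much larger than $n$, nor shown that the dependence on $\nu$ in Corollary 3 is sharp.

## REFERENCES

[1] R. Beier, H. Röglin, C. Rösner, and B. Vöcking, *The smoothed number of Pareto-optimal solutions in bicriteria integer optimization*, Math. Program., 200 (2023), pp. 319–355. A preliminary version is [8].

[2] R. Beier and B. Vöcking, *Random knapsack in expected polynomial time*, J. Comput. System Sci., 69 (2004), pp. 306–329.

[3] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[4] T. Brunsch, N. Goyal, L. Rademacher, and H. Röglin, *Lower bounds for the average and smoothed number of Pareto-optima*, Theory Comput., 10 (2014), pp. 237–256.

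[5] M. C. Campi and S. Garatti, *A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality*, J. Optim. Theory Appl., 148 (2011), pp. 257–280.

[6] H. Cheng, Y. Zheng, M. Molinaro, and A. Basu, *Sample Complexity of Stochastic Optimization with Integer Variables*, preprint, arXiv:2605.07239, 2026.

[7] J. A. De Loera, R. N. La Haye, D. Oliveros, and E. Roldán-Pensado, *Chance-constrained convex mixed-integer optimization and beyond: Two sampling algorithms within S-optimization*, J. Convex Anal., 25 (2018), pp. 201–218.

[8] R. Beier, H. Röglin, and B. Vöcking, *The smoothed number of Pareto optimal solutions in bicriteria integer optimization*, in IPCO 2007, Lecture Notes in Comput. Sci. 4513, Springer, Berlin, 2007, pp. 53–67.

[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

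[10] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12 (2001), pp. 479–502.

[11] A. R. Klivans and D. Spielman, *Randomness efficient identity testing of multivariate polynomials*, in Proceedings of the 33rd ACM Symposium on Theory of Computing, 2001, pp. 216–223.

[12] J. Luedtke and S. Ahmed, *A sample approximation approach for optimization with probabilistic constraints*, SIAM J. Optim., 19 (2008), pp. 674–699.

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[14] H. Röglin and B. Vöcking, *Smoothed analysis of integer programming*, Math. Program., 110 (2007), pp. 21–56.

[15] A. Shapiro and T. Homem-de-Mello, *On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs*, SIAM J. Optim., 11 (2000), pp. 70–86.

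[16] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, UK, 2018.
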